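# Federated Causal Survival Analysis Attains Pooled-Data Efficiency with Any Diverging Number of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-to-event data from other sites can sharpen causal estimates for a target population, but those sites may differ from the target and may release very little. The federated estimator of Liu et al. (2026a) is asymptotically normal at each fixed time. It generally falls short of a pooled analysis of the compatible sites, and its communication grows linearly with the sample size. We show that one message of $B_n$ bits per source, with $B_n\to\infty$ **arbitrarily slowly**, attains the pooled-data semiparametric efficiency bound. The result is uniform in time, yields simultaneous confidence bands, and requires no knowledge of which sources are compatible. Under site-level nuisance conditions, nothing has to be sent to the sources. No bounded budget suffices: for every fixed $B$, we find the exact local asymptotic minimax risk of a target that receives $B$ bits, allowing arbitrary interaction. At a single time point, one bit recovers the fraction $2/\pi$ of the gain from pooling. For a continuous-time curve, the excess integrated risk is asymptotic to an explicit constant divided by $B$.

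## 1 Introduction

Survival studies with few events benefit from external data. Two obstacles stand in the way: a source may have a different conditional event-time distribution, and it may be unable to share patient records.

Liu et al. (2026a) address both by averaging site-specific estimators with adaptive weights. Their main result (Theorem 2.10 and Corollary 2.11) states that, if the weights select the right sites, the average is asymptotically normal at each fixed time, with variance at most that of the target-only estimator. Their algorithm transmits $O(n\,n_\tau)$ numbers for $n$ participants and $n_\tau$ time points. They name covariate-adaptive weighting and communication cost as directions for further work. We improve the variance and the communication together, and determine exactly what a finite number of bits can achieve.

**Related work.** The target-only estimator is due to Westling et al. (2024), and adaptive site weighting to Han et al. (2025). Efficiency bounds for data fusion appear in Li & Luedtke (2023) and Xu et al. (2026). The survival bound used here is that of Liu et al. (2026b), who attain it by pooling individual records from sites known to be compatible. Cao & Yang (2025) attain a multi-site bound for causal measures after selecting sites. Hu et al. (2022) study efficient fusion with a given set of real-valued summaries, and Risk et al. (2025) construct distributed Kaplan–Meier curves. These works do not restrict the number of bits. Ordinary rounding of even one root-$n$ estimate requires about $\frac12\log_2 n$ bits.

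Estimation under bit constraints is studied by Ahlswede & Burnashev (1990), Duchi et al. (2014) and Cai & Wei (2024), among others. We borrow several ideas. Sending residues to a receiver who has side information is Wyner–Ziv coding (Wyner & Ziv, 1976), in the modulo form of Davies et al. (2021) and Mayekar et al. (2021). Testing equality with a random modulus is fingerprinting (Karp & Rabin, 1987). Approximating a conditional restriction by many unconditional ones goes back to Chamberlain (1987). Zhu & Lafferty (2018) split a Bayes risk into estimation and quantization parts and use blockwise codes. Luschgy & Pagès (2004) give sharp quantization asymptotics for Gaussian processes.

**Contributions.** Theorem 2.4 attains the pooled-data bound for the entire curve with any diverging budget and an unknown set of compatible sites. Corollary 2.5 gives the exact variance reduction relative to Liu et al. (2026a); the variance ratio can be arbitrarily small. Theorems 2.7 and 2.8 give the exact risk for each finite budget and its sharp asymptotics. To our knowledge, neither attainment with an arbitrary diverging budget nor the finite-budget risk was previously known.

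## 2 Methodology

### 2.1 Problem setup and target estimand

**Observed data.** There are $K$ independent sites, with $K$ fixed. The label $R=0$ marks the target. Site $k$ holds $n_k$ independent copies of $\mathcal O=(X,A,Y,\Delta,R)\sim P_k$. Here $X$ is a Euclidean covariate, $A$ is a binary treatment, $Y=\min(T,C)$ for an event time $T>0$ and a censoring time $C$, and $\Delta=\mathbb I(T\le C)$. The sample sizes are public, $n=\sum_kn_k$, and $n_k/n\to\rho_k>0$. We write $P_kf$ for an expectation under $P_k$, and set $\mathbb P=\sum_k\rho_kP_k$ and $N(t)=\mathbb I(Y\le t,\Delta=1)$.

**Target estimand.** Fix an arm $a$ and a horizon $\tau<\infty$. The estimand is
$$\theta^0(t)=P_0(T^{(a)}>t),\qquad t\in[0,\tau].$$
Treatment contrasts follow by giving each arm half the budget. Integrals $\int_0^t$ are over $(0,t]$, and $\|\cdot\|_\infty$ is the supremum over $[0,\tau]$.

**Nuisance functions.** Let
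$$S^k(t\mid x)=P_k(T>t\mid A=a,X=x),\qquad G^k(t\mid x)=P_k(C\ge t\mid A=a,X=x).$$
Let $\Lambda^k$ be the cumulative hazard of $S^k$, and $\pi^k(x)=P_k(A=a\mid X=x)$. For a reference covariate law $\nu$, specified below, let $\omega^k$ be the density of $\nu$ with respect to the covariate law of site $k$. Put $q=1/\omega^0$.

**Assumption 2.1** (Identification). We have $(T,C)=(T^{(A)},C^{(A)})$. Within each site, $A\perp T^{(a)}\mid X$ and $C^{(a)}\perp T^{(a)}\mid A=a,X$.

**Assumption 2.2** (Positivity). For some $\eta<\infty$ and all $k$, the functions $\pi^k$, $G^k(\tau\mid\cdot)$ and $S^k(\tau\mid\cdot)$ are at least $1/\eta$, and $1/\eta\le\omega^k\le\eta$.

**Assumption 2.3** (Time scale). A known countable dense set $\mathcal T\subset(0,\tau]$ contains all jumps in $(0,\tau]$ of the functions $S^k(\cdot\mid x)$.

The last assumption holds in continuous time, and in discrete time with a known calendar.

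### 2.2 The CCOD assumption and the pooled benchmark

A site is *compatible* if it has a common conditional outcome distribution (CCOD) with the target. The set of compatible sites,
$$\mathcal S=\{k:S^k(\cdot\mid x)=S^0(\cdot\mid x)\text{ on }[0,\tau]\text{ for }\nu\text{-almost all }x\},$$
is unknown and may equal $\{0\}$. Write $S=S^0$, $\Lambda=\Lambda^0$ and $M(t)=\mathbb I(A=a)\{N(t)-\Lambda(t\wedge Y\mid X)\}$. Define
$$g^k(u,x)=\frac{\rho_k\pi^k(x)G^k(u\mid x)}{\omega^k(x)},\qquad g=\sum_{k\in\mathcal S}g^k,\qquad w^k=\frac{g^k}{g}.$$
For $k\in\mathcal S$, the weight $w^k(u,x)$ is the share of site $k$ in the pooled risk set at time $u$ and covariate value $x$.

For an analyst who knows $\mathcal S$ and holds all records, the efficient influence function is (Liu et al., 2026b, Theorem 3.3, applied to the sites in $\mathcal S$)
$$\varphi_t^*=\frac{\mathbb I(R=0)}{\rho_0}\{S(t\mid X)-\theta^0(t)\}-\mathbb I(R\in\mathcal S)\,q(X)S(t\mid X)\int_0^t\frac{dM(u)}{S(u\mid X)g(u,X)}.$$
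Its covariance is
$$\mathcal V^*(s,t)=\frac{\operatorname{Cov}_0\{S(s\mid X),S(t\mid X)\}}{\rho_0}+\int q(x)^2S(s\mid x)S(t\mid x)\int_0^{s\wedge t}\frac{\Lambda(du\mid x)}{S(u\mid x)g(u,x)}\,\nu(dx).\tag{1}$$
Replacing $(\mathcal S,g)$ by $(\{0\},g^0)$ gives the target-only quantities $\varphi^0_t$ and $\mathcal V^0$. None of these influence functions or covariances depends on $\nu$.

### 2.3 Federated estimation under a bit budget

#### 2.3.1 Local site-level estimation

All results hold in both of the following designs.

- **One-way design.** The law $\nu$ is public. Each site fits $(\widehat S^k,\widehat G^k,\widehat\pi^k,\widehat\omega^k)$ from its own data. Sources receive nothing.
- **Broadcast design.** As in Liu et al. (2026a), $\nu$ is the target covariate law, so $\omega^0=\widehat\omega^0=1$. The target sends out its survival model and the summaries needed to fit $\omega^k$. All sites use $\widehat S^k=\widehat S^0$, fold by fold.

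Each site splits its sample into the same fixed number of folds, whose sizes differ by at most one. The nuisance estimates for fold $f$ use no data from the $f$th fold of any site. The operator $\mathbb P_{n,k}$ takes the mean within each fold of site $k$ and then averages equally over folds. Define
$$\xi^k_t=-\frac{\omega^k(X)\mathbb I(A=a)}{\pi^k(X)}S^k(t\mid X)\int_0^t\frac{dN(u)-\mathbb I(Y\ge u)\Lambda^k(du\mid X)}{S^k(u\mid X)G^k(u\mid X)},$$
and let $\widehat\xi^k_t$ be its plug-in version. For a set $Q$ of covariate values, site $k$ computes
$$\widehat\psi^k(t,Q)=\mathbb P_{n,k}\Big[\int_Q\widehat S^k(t\mid x)\,\nu(dx)+\mathbb I(X\in Q)\,\widehat\xi^k_t\Big].$$
Only differences between sites will be used. In the broadcast design the integral is the same at every site and is omitted. The target also computes
$$\widehat\theta^0(t,Q)=\mathbb P_{n,0}\big[\mathbb I(X\in Q)\{\widehat S^0(t\mid X)+\widehat\xi^0_t/\widehat\omega^0(X)\}\big].$$
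Taking $Q$ to be the whole space gives the target-only estimator $\widehat\theta^0_n(t)$.

#### 2.3.2 Aggregation across sites

**Motivation.** At a compatible site, $\widehat\psi^k$ is within about $n^{-1/2}$ of $\widehat\psi^0$. The target therefore already knows its leading digits, and digits far below $n^{-1/2}$ do not matter. Only a short window of digits needs to be sent. After a random rescaling, the same window also exposes incompatible sites.

**Public choices.** Given a budget $B_n$, let
$$m=\big\lfloor\min\{(B_n/4)^{1/3},\tfrac14\log_2n\}\big\rfloor,\qquad\epsilon=m^{-4}.$$
Fix nested grids $\mathcal T_m=\{t_1<t_2<\cdots\}$ with at most $m$ points and union $\mathcal T$, and put $t_0=0$. Fix nested covariate partitions $\mathcal Q_m$, with at most $m$ cells, that together generate the Borel sets. Draw a public seed $U\sim\mathrm{Unif}[1,2]$ independently of the data and the fits.

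Let $[z]$ be the nearest multiple of $2^{-m}$ to $z$. Let $\langle z\rangle$ be the residue of $z$ modulo $2^m$ in $[-2^{m-1},2^{m-1})$. For positive numbers $s_j$, weights $w_j$ and a path $z$ with $z(0)=0$, define
$$\mathcal L[s,w]z(t)=s_i\sum_{j=1}^{i}w_j\Big\{\frac{z(t_j)}{s_j}-\frac{z(t_{j-1})}{s_{j-1}}\Big\},\qquad i=\max\{j:t_j\le t\}.$$

**Algorithm 1.**

1. For each $t_j\in\mathcal T_m$ and $Q\in\mathcal Q_m$, every site forms
$$r^k_j(Q)=\big\langle[U\sqrt n\,\widehat\psi^k(t_j,Q)]\big\rangle,\qquad \widehat y^k_j(Q)=\big[n^{-1}\#\{i:R_i=k,A_i=a,X_i\in Q,Y_i\ge t_j\}\big].$$
Each source sends these to the target, using at most $m^2(3m+1)\le B_n$ bits.

2. The target decodes $D^k(t_j,Q)=\langle r^k_j(Q)-r^0_j(Q)\rangle/U$, sets $D^k(0,Q)=0$, and selects
$$\widehat{\mathcal S}=\{k:\max_{j,Q}|D^k(t_j,Q)|\le m\}.$$

3. For $j\ge0$, let $\widehat s_j(Q)$ be $\epsilon$ plus the truncation of $[\widehat\theta^0(t_j,Q)]$ to the unit interval. For $j\ge1$, let
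$$\widehat w^k_j(Q)=\frac{\widehat y^k_j(Q)}{\epsilon+\sum_{l\in\widehat{\mathcal S}}\widehat y^l_j(Q)}.$$
Put $\widehat q(Q)=\widehat s_0(Q)/\{\epsilon+\nu(Q)\}$ in the one-way design and $\widehat q(Q)=1$ in the broadcast design.

4. Return $\widehat\theta_n=\widehat\theta^0_n+n^{-1/2}\widehat\Gamma$, where
$$\widehat\Gamma=\sum_{k\in\widehat{\mathcal S}\setminus\{0\}}\ \sum_{Q\in\mathcal Q_m}\widehat q(Q)\,\mathcal L[\widehat s(Q),\widehat w^k(Q)]\,D^k(\cdot,Q).$$

**Inference.** No further communication is needed. For a target participant with $X\in Q$, put
$$\widehat f_t=\widehat S^0(t\mid X)-\widehat\theta^0_n(t)+\widehat q(Q)\,\mathcal L\big[\widehat s(Q),\sqrt{\widehat w^0(Q)}\,\big]\widehat\xi^0(t).$$
Let $\widehat{\mathcal V}_t=(n/n_0)\mathbb P_{n,0}\widehat f_t^{\,2}$. For independent random signs $\zeta_i$, let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile of
$$\Big\|\frac{\sqrt n}{n_0}\sum_{i:R_i=0}\zeta_i\widehat f(\mathcal O_i)\Big\|_\infty.$$

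#### 2.3.3 Theoretical properties

All results below assume Assumptions 2.1–2.3 and Conditions A.1–A.3 of the appendix. These conditions require bounded, consistent nuisance estimates and, at compatible sites, product errors of order $o_p(n^{-1/2})$.

**Theorem 2.4** (Pooled-data efficiency with any diverging budget). *Let $B_n\to\infty$. Then $\Pr(\widehat{\mathcal S}=\mathcal S)\to1$ and*
$$\sup_{t\in[0,\tau]}\Big|\widehat\theta_n(t)-\theta^0(t)-\frac1n\sum_{i=1}^n\varphi^*_t(\mathcal O_i)\Big|=o_p(n^{-1/2}).$$
*The process $\sqrt n(\widehat\theta_n-\theta^0)$ converges weakly in $\ell^\infty[0,\tau]$ to a centered Gaussian process $\mathbb G^*$ with covariance $\mathcal V^*$. Whenever $\theta^0(t)<1$,*
$$\sqrt{n/\widehat{\mathcal V}_t}\,\{\widehat\theta_n(t)-\theta^0(t)\}\to_d\mathcal N(0,1).$$
*If $\theta^0(\tau)<1$, the band $\widehat\theta_n\pm\widehat c_\alpha/\sqrt n$ covers the whole curve with probability tending to $1-\alpha$.*

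**Corollary 2.5** (Gain over site-level weighting). *Let $\mathcal V^{\rm fed}_t(\beta)$ be the asymptotic variance of the estimator of Liu et al. (2026a), with weights $\beta_k$ supported on $\mathcal S$ and summing to one. Then*
$$\mathcal V^{\rm fed}_t(\beta)-\mathcal V^*(t,t)=\int q(x)^2S(t\mid x)^2\int_0^t\sum_{k\in\mathcal S}\frac{\{\beta_k-w^k(u,x)\}^2}{g^k(u,x)}\,\frac{\Lambda(du\mid x)}{S(u\mid x)}\,\nu(dx).$$
*The gain over their oracle weights is therefore strictly positive, unless all risk-set shares $w^k$ are constant $\Lambda(du\mid x)\nu(dx)$-almost everywhere on $u\le t$.*

**Remark 2.6** (Scope of the comparison). The same messages serve any horizon $t\le\tau$: the target discards later entries, and $\mathcal S$ becomes the set of sites compatible up to $t$. Liu et al. (2026a) also mention sources whose marginal survival agrees with the target's by coincidence, which Algorithm 1 does not use. Their proof, however, rests on their Theorem 2.6, which requires the survival model used at site $k$ to converge to $S^k$. That model is the target's, so the requirement forces compatibility up to $t$.

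**Finite budgets.** We now fix the total number $B$ of bits that reach the target. A *$B$-bit estimator* selects one of $2^B$ candidate curves. The candidates are computed from the target sample and independent randomness, while the selection may depend on all the data. This covers every interactive protocol that delivers a $B$-bit string to the target, whatever else is exchanged.

Local alternatives are indexed by bounded functions $h=(h_1(x),h_2(u,x))$ with $P_0h_1=0$. Under $P_{n,h}$, the target covariate density is multiplied by $1+h_1/\sqrt n$. At every compatible site, $\Lambda(du\mid x)$ is multiplied on $(0,\tau]$ by
$$1+h_2(u,x)\{1-\Lambda(\{u\}\mid x)\}/\sqrt n.$$
Let $\theta_{n,h}$ be the resulting estimand. For a finite measure $\mu$ on $[0,\tau]$, with $L_2(\mu)$ norm $\|\cdot\|$, define
$$\mathcal R(\widetilde\theta)=\sup_h\ \sup_{c<\infty}\ \limsup_{n\to\infty}\ \mathbb E_{n,h}\big[c\wedge n\|\widetilde\theta_n-\theta_{n,h}\|^2\big].$$
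Let $\Gamma$ be a centered Gaussian process with covariance $\mathcal V^0-\mathcal V^*$, and put
$$\mathcal D(B)=\inf_{\mathcal C\subset L_2(\mu),\,|\mathcal C|\le2^B}\ \mathbb E\min_{z\in\mathcal C}\|\Gamma-z\|^2.$$

**Theorem 2.7** (Exact risk with $B$ bits). *For every integer $B\ge0$, the infimum over sequences of $B$-bit estimators is*
$$\inf_{\widetilde\theta}\mathcal R(\widetilde\theta)=\int\mathcal V^*(t,t)\,\mu(dt)+\mathcal D(B).$$
*If some source is compatible and $\mu\{t:\theta^0(t)<1\}>0$, then $\mathcal D(B)>0$ for all $B$. In that case no bounded budget attains pooled-data efficiency.*

The upper bound uses a *relay protocol*. All sites, including the target, pass the rounded summaries of Algorithm 1 to an analysis center. The center returns the index of a codeword near $\widehat\Gamma$. With a single source, that source can act as the center and releases only $B$ bits. As usual for a local minimax value, the optimal codebook may depend on the base distribution. The next result removes that dependence for large $B$.

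**Theorem 2.8** (Sharp cost in continuous time). *Let $\mu$ be Lebesgue measure, and let $\Lambda(du\mid x)=\lambda(u\mid x)\,du$ with $\lambda$ bounded. Define*
$$\sigma^2(u)=\int q(x)^2S(u\mid x)\lambda(u\mid x)\Big\{\frac1{g^0(u,x)}-\frac1{g(u,x)}\Big\}\nu(dx).$$
*Then*
$$\lim_{B\to\infty}B\,\mathcal D(B)=\frac{2}{\pi^2\ln2}\Big(\int_0^\tau\sigma(u)\,du\Big)^2.$$
*The relay protocol attains this constant at every such distribution, with codebooks that depend only on $B$ and $\tau$.*

## 3 Examples

**Complementary overlap.** Take two equally large compatible sites with no censoring. Let $X\sim\mathrm{Bernoulli}(1/2)$ at both, with no effect on survival. Let $\pi^0(0)=\delta$, $\pi^0(1)=1-\delta$ and $\pi^1=1-\pi^0$. Writing $v=\theta^0(t)\{1-\theta^0(t)\}$, we obtain
$$\mathcal V^*(t,t)=2v,\qquad\min_\beta\mathcal V^{\rm fed}_t(\beta)=\frac{v}{2\delta(1-\delta)}.$$
The variance ratio is $4\delta(1-\delta)$. It equals $0.36$ at $\delta=0.1$ and tends to zero with $\delta$.

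**One time point.** Let $\mu$ be a unit mass at $t$. The best two-point quantizer of a standard normal variable has mean squared error $1-2/\pi$. The optimal one-bit risk is therefore
$$\mathcal V^0(t,t)-\frac2\pi\{\mathcal V^0(t,t)-\mathcal V^*(t,t)\}.$$

## 4 Discussion

With a fixed number of sites, the first-order benefit of pooling survival records is available from one short message per source. Any diverging message length suffices, even when the compatible sites must be learned, and no bounded length does.

**Limitations and future directions.** Our conditions are somewhat stronger than those of Liu et al. (2026a). The product errors are uniform in time, conditional survival is bounded below, and jump times lie in a known countable set. The one-way design also requires a suitable public reference law.

Like their theorem, Theorem 2.4 concerns a fixed distribution. It does not give coverage uniformly over sources whose bias shrinks at rate $n^{-1/2}$. Algorithm 1 has not been tuned or evaluated in finite samples, and short messages do not imply differential privacy. We do not know whether a one-way protocol can attain the constant in Theorem 2.8.

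## References

- Ahlswede, R. & Burnashev, M. (1990). On minimax estimation in the presence of side information about remote data. *Ann. Statist.*
- Cai, T. T. & Wei, H. (2024). Distributed Gaussian mean estimation under communication constraints. *J. Mach. Learn. Res.*
- Cao, S. & Yang, S. (2025). Heterogeneity-aware federated causal inference leveraging effect-measure transportability. arXiv:2510.16317.
- Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics.*
- Davies, P. et al. (2021). New bounds for distributed mean estimation and variance reduction. *ICLR.*
- Duchi, J., Jordan, M., Wainwright, M. & Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.
- Han, L., Hou, J., Cho, K., Duan, R. & Cai, T. (2025). Federated adaptive causal estimation (FACE) of target treatment effects. *JASA.*
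- Hu, W., Wang, R., Li, W. & Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.
- Karp, R. & Rabin, M. (1987). Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*
- Li, S. & Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika.*
- Liu, Y., Levis, A., Zhu, K., Yang, S., Gilbert, P. & Han, L. (2026a). Privacy-protected causal survival analysis under distribution shift. *ICLR.*
- Liu, Y., Levis, A., Zhu, K., Yang, S., Gilbert, P. & Han, L. (2026b). Targeted data fusion for region-specific survival effects in the AMP HIV prevention trials. arXiv:2501.18798, October 2026 version.
- Luschgy, H. & Pagès, G. (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes. *Ann. Probab.*
- Mayekar, P., Suresh, A. T. & Tyagi, H. (2021). Wyner–Ziv estimators: efficient distributed mean estimation with side information. *AISTATS.*
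- Risk, M. et al. (2025). Distributed Kaplan–Meier analysis via the influence function with application to COVID-19 and COVID-19 vaccine adverse events. arXiv:2507.14351.
- Rogers, C. A. (1963). Covering a sphere with spheres. *Mathematika.*
- van der Vaart, A. (1998). *Asymptotic Statistics.* Cambridge University Press.
- van der Vaart, A. & Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- van der Vaart, A. & Wellner, J. (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.*
- Westling, T., Luedtke, A., Gilbert, P. & Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *JASA.*
- Wyner, A. & Ziv, J. (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory.*
- Xu, Z., Shojaie, A. & Witten, D. (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.
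- Zhu, Y. & Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. *Inf. Inference.*

## A Technical Proofs

The letter $c$ denotes constants that do not depend on $n$, $m$ or $B$. For a path $z$ on $[0,\tau]$, let $\|z\|_v$ be $\|z\|_\infty$ plus the total variation of $z$. Expectations $P_k$ treat fitted functions as fixed. Arguments involving fitted functions are applied to each fold, conditionally on its training data, and then averaged over folds. For a fixed bounded function, $\mathbb P_{n,k}$ differs from the sample mean by $O(1/n)$.

At a compatible site, $M$ is a martingale given $(A,X)$, with predictable variation
$$\mathbb I(A=a,Y\ge u)\{1-\Lambda(\{u\}\mid X)\}\Lambda(du\mid X).$$
Hence, for bounded functions $f_1,f_2$ of $(u,x)$ and $k\in\mathcal S$,
$$\rho_kP_k\Big[\int f_1\,dM\int f_2\,dM\Big]=\iint f_1f_2\,g^kS\,d\Lambda\,d\nu.\tag{2}$$
This gives (1). Note also that $\Lambda(\tau\mid x)\le\ln\eta$.

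### A.1 Theory of the local estimators

#### A.1.1 Regularity conditions

**Condition A.1.** The fitted survival functions $\widehat S^k$ and $\widehat G^k$ are nonincreasing, equal one at time zero, and are respectively right- and left-continuous. Also $\widehat\pi^k\le1$, and all fitted functions satisfy the bounds in Assumption 2.2.

**Condition A.2.** For all $k$,
$$P_k\big[|\widehat\pi^k-\pi^k|+|\widehat\omega^k-\omega^k|+\|\widehat G^k-G^k\|_\infty\big]\to_p0.$$
For $k\in\mathcal S$, also $P_k\|\widehat S^k-S\|_\infty\to_p0$.

**Condition A.3.** For $k\in\mathcal S$,
$$P_k\Big[\big(|\widehat\pi^k-\pi^k|+|\widehat\omega^k-\omega^k|\big)\|\widehat S^k-S\|_\infty+\sup_{t\le\tau}\Big|\int_0^t\Big(\frac{G^k}{\widehat G^k}-1\Big)\,d\Big(\frac S{\widehat S^k}\Big)\Big|\Big]=o_p(n^{-1/2}).$$

The last condition is the time-uniform form of Condition E.3 in Liu et al. (2026a). None of the conditions involves $B_n$.

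#### A.1.2 Useful lemmata

**Lemma A.1.** *Let $f_t(\mathcal O)$ be right-continuous in $t$, with $\|f(\mathcal O)\|_v\le c$. Then $\{f_t:t\le\tau\}$ is a Donsker class. If a sequence of such processes has a common bound $c$ and $\sup_tP_kf_{n,t}^2\to0$, then*
$$\mathbb E\|\sqrt n(\mathbb P_{n,k}-P_k)f_n\|_\infty\to0.$$

*Proof.* By the Jordan decomposition, $f$ is the difference of two bounded processes that are nondecreasing in $t$. Each has nested subgraphs and so forms a VC class of index at most two. The uniform $L_2$ covering numbers at radius $\delta$ are therefore at most $(c/\delta)^c$, and the class is Donsker (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.5.2). Right-continuity ensures measurability.

For small $\delta$, the uniform entropy integral satisfies $J(\delta)\le c\delta\sqrt{\ln(1/\delta)}$. For a uniformly bounded class with second moments below $\delta^2$, Theorem 2.1 of van der Vaart & Wellner (2011) bounds the expected supremum by
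$$cJ(\delta)\{1+J(\delta)/(\delta^2\sqrt n)\}.$$
Choose $\delta=\delta_n\to0$ with $\delta_n\ge1/n$ and $\delta_n^2>\sup_tP_kf_{n,t}^2$. ∎

Applied conditionally, the lemma gives an $o_p(1)$ bound for fitted processes whose second moments tend uniformly to zero in probability.

**Lemma A.2.** *Define*
$$b^k(t,x)=\widehat S^k(t\mid x)-S^k(t\mid x)+P_k[\widehat\xi^k_t\mid X=x]/\omega^k(x).$$
*For every $k$, $\|\widehat\xi^k\|_v\le c$ and $\int\|b^k\|_\infty d\nu=o_p(1)$. For $k\in\mathcal S$, $P_k\|\widehat\xi^k-\xi^k\|_\infty^2\to_p0$ and $\int\|b^k\|_\infty d\nu=o_p(n^{-1/2})$.*

*Proof.* Suppress $k$ and $x$. Since $d(1/\widehat S)=d\widehat\Lambda/\widehat S$,
$$\widehat\xi_t=-\frac{\widehat\omega\,\mathbb I(A=a)}{\widehat\pi}\widehat S(t)\Big\{\int_0^t\frac{dN}{\widehat S\widehat G}-\int_0^{t\wedge Y}\frac{d(1/\widehat S)}{\widehat G}\Big\}.$$
Both integrals and $\widehat S$ are bounded and monotone in $t$, so $\|\widehat\xi\|_v\le c$. Integration by parts bounds $|\int_0^yG^{-1}d(1/\widehat S-1/S)|$ by $c\|\widehat S-S\|_\infty$. Thus
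$$\|\widehat\xi-\xi\|_\infty\le c\{|\widehat\pi-\pi|+|\widehat\omega-\omega|+\|\widehat G-G\|_\infty+\|\widehat S-S\|_\infty\}.$$
Condition A.2 and boundedness give the second-moment claim.

Put $\kappa=\widehat\omega\pi/(\omega\widehat\pi)$. The conditional at-risk probability in arm $a$ is $S(u-)G(u)$, and
$$d(S/\widehat S)(u)=\frac{S(u-)}{\widehat S(u)}(\widehat\Lambda-\Lambda)(du).$$
It follows that
$$b(t)=\widehat S(t)\int_0^t\Big(\frac{\kappa G}{\widehat G}-1\Big)d\Big(\frac S{\widehat S}\Big)=(\kappa-1)\{S(t)-\widehat S(t)\}+\kappa\widehat S(t)\int_0^t\Big(\frac G{\widehat G}-1\Big)d\Big(\frac S{\widehat S}\Big).$$
This is the remainder identity of Westling et al. (2024) and Liu et al. (2026a). Since $\|S/\widehat S\|_v\le c$, Conditions A.2 and A.3 give the two bounds on $b$. ∎

In the broadcast design we restore the omitted integral for the analysis, since it cancels between sites. In both designs,
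$$\widehat\psi^k(t,Q)-\int_QS^k(t\mid x)\,\nu(dx)=(\mathbb P_{n,k}-P_k)[\mathbb I_Q\widehat\xi^k_t]+\int_Qb^k(t,x)\,\nu(dx).\tag{3}$$
The ratio $\widehat\xi^0/\widehat\omega^0$ does not depend on $\widehat\omega^0$. We may therefore apply Lemma A.2 with $\widehat\omega^0=\omega^0$ to obtain, uniformly in $t$ and $Q$,
$$\widehat\theta^0(t,Q)-P_0[\mathbb I_QS(t\mid X)]=(\mathbb P_{n,0}-P_0)\big[\mathbb I_Q\{\widehat S^0(t\mid X)+\widehat\xi^0_t/\widehat\omega^0\}\big]+o_p(n^{-1/2}).\tag{4}$$
Lemma A.1 then gives, uniformly in $t$,
$$\widehat\theta^0_n(t)-\theta^0(t)=\mathbb P_{n,0}[S(t\mid X)-\theta^0(t)+q\xi^0_t]+o_p(n^{-1/2}).\tag{5}$$

### A.2 Theory for the federated estimator

Let $d^k=\sqrt n(\widehat\psi^k-\widehat\psi^0)$. For $k\in\mathcal S$, define the deterministic quantities
$$s_j(Q)=\epsilon+\int_Qq(x)S(t_j\mid x)\,\nu(dx),\qquad y^k_j(Q)=\frac{n_k}{n\rho_k}\int_Qg^k(t_j,x)S(t_j-\mid x)\,\nu(dx),$$
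$$w^k_j(Q)=\frac{y^k_j(Q)}{\epsilon+\sum_{l\in\mathcal S}y^l_j(Q)},\qquad q(Q)=\frac{s_0(Q)}{\epsilon+\nu(Q)}.$$
In the broadcast design, $q(Q)=1$.

#### A.2.1 Useful lemmata

**Lemma A.3** (Decoding and selection). *With probability tending to one, $\widehat{\mathcal S}=\mathcal S$ and $\max_{j,Q}|D^k-d^k|\le2^{-m}$ for all $k\in\mathcal S$. For these sites,*
$$\max_{j,Q}|\widehat y^k_j-y^k_j|+\max_{j,Q}|\widehat s_j-s_j|=O_p(2^{-m}).$$

*Proof.* Multiply the empirical term in (3) by $\sqrt n$. Within each fold, its conditional variance is at most $cP_k(X\in Q)$. The sum over $(j,Q)$ is at most $cm$, so the maximum absolute value is $O_p(\sqrt m)$. The same argument applies to (4) and to the at-risk counts, whose unrounded means are $y^k_j(Q)$. Since $2^m\le n^{1/4}$, we have $\sqrt{m/n}=o(2^{-m})$, which proves the last claim. We also obtain $\max_{j,Q}|d^k|=O_p(\sqrt m)$ for $k\in\mathcal S$.

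Each decoded entry equals $\langle Ud^k+e\rangle/U$, with rounding error $|e|\le2^{-m}$. If $|d^k|\le m-1$ and $m\ge4$, then $|Ud^k+e|<2^{m-1}$. In that case $|D^k-d^k|\le2^{-m}$ and $|D^k|\le m$. Compatible sites are therefore selected and correctly decoded with probability tending to one.

Now let $k\notin\mathcal S$. By right-continuity and Assumption 2.3, there is $t\in\mathcal T$ at which $S^k(t\mid\cdot)$ and $S(t\mid\cdot)$ differ with positive $\nu$-probability. The partitions are nested and generate the Borel sets. Hence some cell $Q_0$ of some partition has
$$\gamma=\int_{Q_0}(S^k-S)(t\mid x)\,\nu(dx)\ne0.$$
For large $m$, (3) gives $\sum_{Q\in\mathcal Q_m,\,Q\subset Q_0}d^k(t,Q)=\sqrt n\{\gamma+o_p(1)\}$. With probability tending to one, some entry therefore satisfies $|d^k|\ge|\gamma|\sqrt n/(2m)\ge2^m$.

Condition on the data and the fits, and fix such an entry. Selection requires $Ud^k$ to lie within $2m+1$ of $2^m\mathbb Z$. The variable $Ud^k$ is uniform on an interval of length $|d^k|$, which is covered by at most $2|d^k|/2^m$ periods. The selection probability is thus at most $(8m+4)2^{-m}\to0$. ∎

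For $x\in Q\in\mathcal Q_m$, define the operators
$$L^k_x=q(Q)\,\mathcal L[s(Q),w^k(Q)],\qquad L^\circ_x=q(Q)\,\mathcal L\big[s(Q),\sqrt{w^0(Q)}\,\big].$$
For $l\in\mathcal S$, put $H^l_t=\xi^l_t/S(t\mid X)$ and
$$\phi^l_t[w]=q(X)S(t\mid X)\int_0^tw(u,X)\,dH^l_u=-\rho_l\,q(X)S(t\mid X)\int_0^t\frac{w\,dM}{Sg^l}.\tag{6}$$
For $|w|\le1$, this process has mean zero under $P_l$, and $\|\phi^l[w]\|_v\le c$.

**Lemma A.4** (Reweighting). *For $k,l\in\mathcal S$,*
$$\|L^k_xz\|_\infty\le c\|z\|_\infty,\qquad\|L^k_xz\|_v\le c\|z\|_v,\qquad\sup_tP_l\{L^k_X\xi^l(t)-\phi^l_t[w^k]\}^2\to0.$$
*The same statements hold with $(L^\circ,\sqrt{w^0})$ in place of $(L^k,w^k)$.*

*Proof.* Divide the numerator and denominator of $w^k_j(Q)$ by $\epsilon+\nu(Q)$. Both are then nonincreasing in $j$. By positivity, the numerator lies in $[0,c]$ and the denominator in $[1/c,c]$. Hence $w^k(Q)$ and $\sqrt{w^0(Q)}$ have total variation at most $c$. Moreover, $\bar s_j=s_j/s_0$ is nonincreasing with values in $[1/\eta,1]$, and $q(Q)\le\eta$.

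The operator $\mathcal L[s,w]$ is unchanged when $s$ is replaced by $\bar s$. Summation by parts gives the first bound. The second follows from $|w_j|\le1$ and $\|z_1z_2\|_v\le\|z_1\|_v\|z_2\|_v$.

Let $Q_m(x)$ be the cell containing $x$. Since $\nu\{x:\nu(Q_m(x))\le m^{-3}\}\le m^{-2}$, the Borel–Cantelli lemma gives $\epsilon/\nu(Q_m(x))\to0$ almost everywhere. Apply martingale convergence to the cell averages of the countably many functions
$$q,\qquad qS(t\mid\cdot),\qquad qS(t-\mid\cdot),\qquad g^k(t,\cdot)S(t-\mid\cdot),\qquad t\in\mathcal T\cup\{\tau\},\ k\in\mathcal S.$$
For almost every $x$, with $Q=Q_m(x)$, this has three consequences.

(a) $q(Q)\to q(x)$.

(b) $\max_j|\bar s_j(Q)-S(t_j\mid x)|\to0$. Indeed, monotone functions converge uniformly if they converge on a dense set including the endpoints, and their values and left limits converge at every jump of the limit.

(c) Let $w_m(u,x)=w^k_j(Q)$ for $u\in(t_{j-1},t_j]$, and let it be zero beyond the last grid point. Then $w_m(u,x)\to w^k(u,x)$ for every $u\in\mathcal T$. By monotonicity, convergence also holds at each $u<\tau$ where all the functions $g^{k'}(\cdot,x)S(\cdot-\mid x)$, $k'\in\mathcal S$, are continuous. The remaining points form a countable set outside $\mathcal T$, which is $\Lambda(\cdot\mid x)$-null.

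Let $t_i$ be the last grid point not exceeding $t$, including $t_0$. Write $\xi^l=SH^l$. By (a), (b) and summation by parts,
$$L^k_X\xi^l(t)-q(X)S(t_i\mid X)\int_0^{t_i}w_m\,dH^l$$
is bounded and tends to zero uniformly in $t$, almost surely. For $f\ge0$ we have $P_l\int f\,|dH^l|\le c\iint f\,d\Lambda\,d\nu$. The subtracted term therefore differs from $\phi^l_t[w^k]$, in $L_1(P_l)$, by at most
$$c\iint|w_m-w^k|\,d\Lambda\,d\nu+c\int\Lambda((t_i,t]\mid x)\,\nu(dx).$$
The first term tends to zero by (c) and dominated convergence. The second does so uniformly in $t$, because the grids become dense and exhaust the atoms of the finite measure $\int\Lambda(\cdot\mid x)\nu(dx)$. Boundedness converts $L_1$ convergence into $L_2$ convergence. The argument for square-root weights is identical. ∎

#### A.2.2 Proof of Theorem 2.4

Work on the event in Lemma A.3. Each $\widehat\Gamma(t)$ is a linear combination of at most $Km^2$ decoded entries, each bounded by $m$. The coefficients are rational functions of $\widehat s\in[\epsilon,2]$ and $\widehat y\in[0,1]$. Each has at most three denominator factors, all at least $\epsilon=m^{-4}$. Their sizes and Lipschitz constants are thus $O(m^c)$.

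Replacing $(\widehat s,\widehat y,D)$ by $(s,y,d)$ therefore changes $\widehat\Gamma$ by $O_p(m^c2^{-m})=o_p(1)$, uniformly in $t$. By (3) and linearity,
$$\widehat\Gamma=\sqrt n\sum_{k\in\mathcal S\setminus\{0\}}\Big\{(\mathbb P_{n,k}-P_k)L^k_X\widehat\xi^k-(\mathbb P_{n,0}-P_0)L^k_X\widehat\xi^0+\int L^k_x(b^k-b^0)(\cdot,x)\,\nu(dx)\Big\}+o_p(1).$$
The integral is uniformly $o_p(n^{-1/2})$ by Lemma A.2 and the first bound in Lemma A.4. That bound does not grow with $m$, which is why the nuisance conditions need not involve the budget.

The same two lemmata show that Lemma A.1 applies to $L^k_X\widehat\xi^l-\phi^l[w^k]$ for $l\in\{0,k\}$. Thus, uniformly in $t$,
$$\widehat\Gamma=\sqrt n\sum_{k\in\mathcal S\setminus\{0\}}\{\mathbb P_{n,k}\phi^k[w^k]-\mathbb P_{n,0}\phi^0[w^k]\}+o_p(1).$$
Combine this with (5), using $q\xi^0=\phi^0[1]$ and $\sum_{k\in\mathcal S}w^k=1$:
$$\widehat\theta_n-\theta^0=\mathbb P_{n,0}[S-\theta^0]+\sum_{k\in\mathcal S}\mathbb P_{n,k}\phi^k[w^k]+o_p(n^{-1/2}).$$
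By (6), $w^k/g^k=1/g$ and $n_k/n\to\rho_k$, this is the claimed expansion. Weak convergence follows from Lemma A.1 and independence of the sites.

For inference, put $f_t=S(t\mid X)-\theta^0(t)+\phi^0_t[\sqrt{w^0}]$. Equations (2) and (6) give $P_0f_sf_t=\rho_0\mathcal V^*(s,t)$. We replace $\widehat f$ by $f$ in the multiplier process in three steps.

1. Replacing the estimated cell weights by their deterministic versions changes each coefficient by $O_p(m^c2^{-m/2})$, since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. These coefficients multiply at most $m^2$ sums $n^{-1/2}\sum_{i:R_i=0}\zeta_i\mathbb I_Q(X_i)\widehat\xi^0_{t_j}(\mathcal O_i)$. Their maximum is $O_p(\sqrt m)$, as in Lemma A.3.
2. Replacing $\widehat\theta^0_n$ by $\theta^0$ costs $o_p(1)$ by (5).
3. Lemma A.1 applies to $\zeta\{\widehat S^0-S+L^\circ_X\widehat\xi^0-\phi^0[\sqrt{w^0}]\}$, by Condition A.2 and Lemmata A.2 and A.4.

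The conditional multiplier central limit theorem for Donsker classes (van der Vaart & Wellner, 1996, Theorem 2.9.6) now gives conditional weak convergence to $\mathbb G^*$, in probability. The same replacements and Markov's inequality give $\mathbb P_{n,0}(\widehat f_t-f_t)^2\to_p0$. Hence $\widehat{\mathcal V}_t\to_p\mathcal V^*(t,t)$.

By (1), this variance is positive when $\theta^0(t)<1$. The supremum norm of a nonzero tight centered Gaussian process has a continuous distribution. The studentized limit and the coverage claim follow. ∎

#### A.2.3 Proof of Corollary 2.5

The weighted estimator has influence function
$$\frac{\mathbb I(R=0)}{\rho_0}\{S(t\mid X)-\theta^0(t)\}+\sum_{k\in\mathcal S}\beta_k\frac{\mathbb I(R=k)}{\rho_k}\phi^k_t[1]$$
(Liu et al., 2026a, equation (6)). By (2), its variance is (1) at $s=t$, with $1/g$ replaced by $\sum_k\beta_k^2/g^k$. Since $\sum_k\beta_k=1$,
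$$\sum_k\frac{\beta_k^2}{g^k}-\frac1g=\sum_k\frac{(\beta_k-w^k)^2}{g^k}.\qquad∎$$

### A.3 Theory for finite budgets

#### A.3.1 Proof of Theorem 2.7

**The local experiment.** The likelihood ratio of one observation under $P_{n,h}$ is smooth in $n^{-1/2}$, with uniformly bounded derivatives near zero. Its score is
$$\dot\ell_h=\mathbb I(R=0)h_1(X)+\mathbb I(R\in\mathcal S)\int_0^\tau h_2\,dM.$$
Taylor expansion shows that the full log-likelihood ratio is $n^{-1/2}\sum_i\dot\ell_h(\mathcal O_i)-\frac12\mathbb P\dot\ell_h^2+o_p(1)$. Differentiating the product integral gives, uniformly in $t$,
$$\sqrt n(\theta_{n,h}-\theta^0)(t)\to\dot\theta_h(t)=P_0\Big[S(t\mid X)\Big\{h_1-\int_0^th_2\,d\Lambda\Big\}\Big].$$
By (2),
$$\mathbb P[\varphi^*_t\dot\ell_h]=\mathbb P[\varphi^0_t\dot\ell_h]=\dot\theta_h(t).\tag{7}$$
By inspection, $\varphi^*_t=\dot\ell_h$ for one bounded $h$, and $\varphi^0_t=\mathbb I(R=0)\dot\ell_{h'}$ for another, with bounds uniform in $t$. In particular, $\varphi^*_t-\varphi^0_t$ is orthogonal to every score and to every $\varphi^*_s$. Its covariance function is therefore $\mathcal V^0-\mathcal V^*$.

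**Upper bound.** Theorem 2.4, (5), (7) and Le Cam's third lemma show that, under every $P_{n,h}$,
$$\big(\sqrt n(\widehat\theta_n-\theta_{n,h}),\widehat\Gamma\big)\rightsquigarrow(\mathbb G^*,\Gamma)\quad\text{in }L_2(\mu)^2,$$
with independent components. Fix a codebook $\mathcal C$ with $|\mathcal C|\le2^B$, and fix $\delta>0$. The center can compute $\widehat\Gamma$ from the rounded summaries. It sends the index of
$$\widehat z=\arg\min_{z\in\mathcal C}\{\|\widehat\Gamma-z\|^2+U_z\},$$
where the $U_z$ are independent and uniform on $[0,\delta]$. Ties have probability zero in the limit, so the continuous mapping theorem applies.

The target reports $\widehat\theta^0_n+\widehat z/\sqrt n$, whose scaled error is $\sqrt n(\widehat\theta_n-\theta_{n,h})+\widehat z-\widehat\Gamma$. By independence,
$$\mathcal R\le\mathbb E\|\mathbb G^*\|^2+\mathbb E\min_{z\in\mathcal C}\|\Gamma-z\|^2+\delta.\tag{8}$$
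Take the infimum over $\mathcal C$ and $\delta$.

**Lower bound.** For a random element $Z$ of a Hilbert space, let $e(Z)$ be its smallest root mean squared distance to a set of at most $2^B$ points. This quantity is translation invariant, and
$$|e(Z)-e(Z')|\le(\mathbb E\|Z-Z'\|^2)^{1/2}.\tag{9}$$
Let $\Pi$ give the coordinates along finitely many elements of an orthonormal basis of $L_2(\mu)$. Choose finitely many directions whose scores span the components of $\Pi\varphi^*$, and whose target parts $\mathbb I(R=0)\dot\ell_h$ span the components of $\Pi\varphi^0$. By (2) and positivity, a score vanishes whenever its target part does. We may thus take the target parts to be linearly independent.

Identify a linear combination $h$ of these directions with its coefficient vector, and write $\Pi\dot\theta_h=\Psi h$. Let $I_0\succ0$ and $I_1$ be the information matrices of the target and of the sources, and put $I=I_0+I_1$. By (7),
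$$\operatorname{Cov}(\Pi\mathbb G^*)=\Psi I^{-1}\Psi^\top,\qquad\operatorname{Cov}(\Pi\Gamma)=\Psi(I_0^{-1}-I^{-1})\Psi^\top.\tag{10}$$

Take a $B$-bit estimator with candidates $\vartheta_{n,j}$ and selected index $J_n$. Let $W_n$ be the list of vectors $\sqrt n\,\Pi(\vartheta_{n,j}-\theta^0)$, each viewed in the one-point compactification of Euclidean space. Let $Z_{0n}$ and $Z_{1n}$ be the normalized score sums of the target and of the sources. By tightness, along a subsequence,
$$(Z_{0n},W_n,Z_{1n},J_n)\rightsquigarrow(Z_0,W,Z_1,J)$$
under the base distribution. Here $Z_1\sim\mathcal N(0,I_1)$ is independent of $(Z_0,W)$, because the candidates use no source data.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $P_{n,h}$ has density
$$\exp\{h^\top(Z_0+Z_1)-h^\top Ih/2\}$$
with respect to this law. The truncated loss is continuous on the compactification. Letting the truncation level increase gives $\mathcal R\ge\sup_h\mathbb E_h|W_J-\Psi h|^2$.

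Give $h$ the prior $\mathcal N(0,\gamma^{-1}\mathrm{Id})$. Put $\Sigma_0=(I_0+\gamma\,\mathrm{Id})^{-1}$ and $\Sigma=(I+\gamma\,\mathrm{Id})^{-1}$. The density above has two consequences.

- Given $(Z_0,W,Z_1,J)$, the law of $h$ is $\mathcal N(\bar h,\Sigma)$, where $\bar h=\Sigma(Z_0+Z_1)$.
- Given only $(Z_0,W)$, we have $h\sim\mathcal N(\Sigma_0Z_0,\Sigma_0)$ and $Z_1\mid h\sim\mathcal N(I_1h,I_1)$. Thus $\bar h$ is conditionally Gaussian, with covariance $\Sigma_0-\Sigma$ by the law of total variance.

Given $(Z_0,W)$, the vector $W_J$ lies in a fixed set of at most $2^B$ points. The maximal risk is at least the Bayes risk, so
$$\mathcal R\ge\operatorname{tr}(\Psi\Sigma\Psi^\top)+\mathbb E|W_J-\Psi\bar h|^2\ge\operatorname{tr}(\Psi\Sigma\Psi^\top)+e\big(\mathcal N(0,\Psi(\Sigma_0-\Sigma)\Psi^\top)\big)^2.$$
Let $\gamma\downarrow0$, and then let $\Pi$ exhaust the basis. By (9) and (10), $\mathcal R\ge\mathbb E\|\mathbb G^*\|^2+\mathcal D(B)$.

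Finally, a compatible source makes $g>g^0$. Then $\Gamma(t)$ has positive variance wherever $\theta^0(t)<1$. Under the stated condition, some linear functional of $\Gamma$ is a nondegenerate normal variable. Its quantization error is positive, so $\mathcal D(B)>0$. ∎

#### A.3.2 Proof of Theorem 2.8

Put $c_*=\pi^{-1}\int_0^\tau\sigma$. If $c_*=0$ then $\Gamma=0$, and any codebook containing zero suffices. Assume $c_*>0$.

Let $v=\{q^2\lambda(1/g^0-1/g)/S\}^{1/2}$, a bounded function of $(u,x)$. The covariance operator of $\Gamma$ is $\mathcal A\mathcal A^*$, where $\mathcal A:L_2(du\times\nu)\to L_2[0,\tau]$ is
$$\mathcal Af(t)=\int_0^t\!\!\int S(t\mid x)(vf)(u,x)\,\nu(dx)\,du.$$
Differentiating in $t$ gives $\mathcal A=\mathcal J(\mathcal M+\mathcal K)$, with $\mathcal Jf(t)=\int_0^tf$ and
$$\mathcal Mf(t)=\int(Svf)(t,x)\,\nu(dx),\qquad\mathcal Kf(t)=-\int_0^t\!\!\int(\lambda S)(t\mid x)(vf)(u,x)\,\nu(dx)\,du.$$
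The operator $\mathcal K$ is Hilbert–Schmidt, and $\mathcal M\mathcal M^*$ is multiplication by $\sigma^2$.

**The constant.** Write $\varsigma_j$ for the $j$th singular value, and $\mathcal J_f$ for multiplication by $f$ followed by $\mathcal J$. Then
$$\varsigma_j(\mathcal J\mathcal M)=\varsigma_j(\mathcal J_\sigma),\qquad\varsigma_{2j-1}(\mathcal J\mathcal K)\le\varsigma_j(\mathcal J)\varsigma_j(\mathcal K)=o(1/j).$$
We recall the classical asymptotics of $\mathcal J_\sigma$. Let $f\ge0$ be a step function with values $f_i$ on intervals of lengths $l_i$. Up to finite rank, $\mathcal J_f$ is a direct sum of integration operators with singular values $f_il_i/\{\pi(j-\frac12)\}$. Counting these gives $j\varsigma_j(\mathcal J_f)\to\pi^{-1}\int f$.

For any $f\in L_2$, round the upper limit of integration down to a grid of mesh $\tau/j$. This gives an operator of rank at most $j$, and the remainder has squared Hilbert–Schmidt norm at most $\tau\|f\|^2/j$. Hence $\varsigma_{2j}(\mathcal J_f)\le\sqrt\tau\|f\|/j$.

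Approximate $\sigma$ in $L_2$ by nonnegative step functions. Apply Ky Fan's inequality
$$\varsigma_{i+j-1}(\mathcal A_1+\mathcal A_2)\le\varsigma_j(\mathcal A_1)+\varsigma_i(\mathcal A_2)$$
in both directions, with $i$ a small fixed fraction of $j$. This gives $j\varsigma_j(\mathcal J_\sigma)\to c_*$ and then $j\varsigma_j(\mathcal A)\to c_*$.

Theorem 2.2(a) of Luschgy & Pagès (2004) shows that a centered Gaussian element with covariance eigenvalues asymptotic to $c_*^2/j^2$ has squared $L$-point quantization error asymptotic to $2c_*^2/\ln L$. Taking $L=2^B$ proves the limit.

**Coefficient variances.** Divide $[0,\tau]$ into $p$ equal intervals $E_i$. Let $(e_{ij})_{j\ge0}$ and $(\widetilde e_{ij})_{j\ge1}$ be the orthonormal cosine and sine bases of $L_2(E_i)$. For $j\ge1$,
$$\mathcal J^*e_{ij}=-\frac{\tau}{p\pi j}\,\widetilde e_{ij}.$$
As $j\to\infty$, compactness gives $\mathcal K^*\widetilde e_{ij}\to0$. The Riemann–Lebesgue lemma gives $\|\mathcal M^*\widetilde e_{ij}\|^2\to(p/\tau)\int_{E_i}\sigma^2$. The coefficients $\Gamma_{ij}=\int\Gamma e_{ij}$ therefore satisfy
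$$j^2\,\mathbb E\Gamma_{ij}^2\to c_i^2:=\frac{\tau}{p\pi^2}\int_{E_i}\sigma^2.\tag{11}$$
The piecewise averages of $\sigma^2$ converge to $\sigma^2$ in $L_1$, so $\sum_ic_i\to c_*$ as $p\to\infty$.

**A universal codebook.** Rogers (1963) shows that, for $d\ge9$ and $r\ge0$, a ball of radius $\varrho$ in $\mathbb R^d$ can be covered by at most $cd^{5/2}2^r$ balls of radius $\varrho2^{-r/d}$, with $c$ absolute. Fix such coverings, with $d=\lceil B^{2/3}\rceil$. Form a codeword as follows.

- Choose an integer $p\le\ln B$. In each interval, form the blocks of indices $ld\le j<(l+1)d$, for $0\le l\le\lfloor B/d\rfloor$.
- For each block, choose an integer $r\ge0$, a radius $\varrho\in B^{-2}\{1,\ldots,B^3\}$, and a center of the corresponding covering. Require the sum of all the $r$ to be at most $B-\sqrt B$.
- Use the chosen centers as cosine coefficients, and set all other coefficients to zero.

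Let $\mathcal C_B$ consist of these codewords and zero. There are $O(B^{1/3}\ln B)$ blocks, so for large $B$,
$$\log_2|\mathcal C_B|\le B-\sqrt B+O(B^{1/3}\ln^2B)\le B.$$

Fix $p$ and an admissible choice of the integers $r$. If $\|\Gamma\|\le B$, round each block norm up to an allowed radius. Otherwise use the zero codeword. Rounding adds $O(B^{-5/3}\ln B)$ to the expected squared error, and the event $\|\Gamma\|>B$ adds $o(1/B)$. Hence
$$\mathbb E\min_{z\in\mathcal C_B}\|\Gamma-z\|^2\le\sum_{i,j}4^{-r_{ij}/d}\,\mathbb E\Gamma_{ij}^2+o(1/B),\tag{12}$$
where $r_{ij}$ is the integer assigned to the block containing $(i,j)$, and is zero outside the blocks.

Take $\delta\in(0,1)$ and numbers $\bar c_i>c_i$ with sum $\bar c$. Put $\kappa_i=(1-\delta)B(\ln2)\,\bar c_i/\bar c\le B$. In interval $i$, assign $r=\lceil d\log_2B\rceil$ to block $0$, and $r=\lceil d\max\{0,\log_2(\kappa_i/(ld))\}\rceil$ to block $l\ge1$. The total is at most
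$$\sum_i\int_0^{\kappa_i}\log_2(\kappa_i/x)\,dx+o(B)=(1-\delta)B+o(B),$$
so this choice is admissible for large $B$.

The blocks numbered $0$ contribute at most $B^{-2}\mathbb E\|\Gamma\|^2$ to (12). For $j\ge d$ and large $B$, we have $4^{-r_{ij}/d}\le\min(1,j^2/\kappa_i^2)$, and (11) gives $\mathbb E\Gamma_{ij}^2\le\bar c_i^2/j^2$. These terms sum to at most
$$\sum_i\bar c_i^2\int_0^\infty\min(\kappa_i^{-2},x^{-2})\,dx=\sum_i\frac{2\bar c_i^2}{\kappa_i}=\frac{2\bar c^2}{(1-\delta)B\ln2}.$$
Let $B\to\infty$, then $\delta\downarrow0$ and $\bar c_i\downarrow c_i$, and finally $p\to\infty$. This gives
$$\limsup_{B\to\infty}B\,\mathbb E\min_{z\in\mathcal C_B}\|\Gamma-z\|^2\le\frac{2c_*^2}{\ln2}.$$
Apply (8) with $\mathcal C_B$ and tie-breaking level $B^{-2}$ to complete the proof. ∎
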